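# Error Correction by Transitivity in Crowdsourced Ranking

Claude

*Autonomous unpublished manuscript*

## Abstract

Frangias, Lin, Vitercik and Zampetakis crowdsource a ranking of $n$ items by placing the items on an affine plane and having $O(\log n)$ agents sort each line. An agent is good with probability $\pi$, and bad agents answer at random. We ask how much of the ranking this schedule determines when bad agents answer as harmfully as they can and may be the majority.

We find, up to logarithmic factors, how many pairs a principal with $v$ verifications must get wrong. For $v$ between a large constant and a small multiple of $\sqrt n$, the answer is $n^{5/4}/\sqrt v$ if $1/3<\pi\le1/2$, it is $n^{3/2}/v$ if $1/4<\pi\le1/3$, and it is $n^{3/2}$ if $\pi\le1/4$. For every fixed $\pi>0$, $O(\sqrt n)$ verifications place the average item within polylogarithmically many positions of its true rank.

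## 1 Introduction

In the mechanism of Frangias et al. [9], a *principal* pays agents to sort small sets of items and verifies a few comparisons herself. The sets come from a solution to the social golfer problem: the $n=q^2$ items are shuffled onto the plane $\mathbb F_q^2$, and the sets are its lines. Each line goes to $O(\log n)$ agents. Since bad agents report random orders, a few verified comparisons expose them all.

An informed liar passes this test. If most agents are good, a vote on each line still recovers the ranking. But good agents can be a minority in this model. The experiments of [9] include $\pi=0.3$, and the contract for unknown disutilities may deliberately motivate only part of the crowd. Each line can then come back with several well-supported orders, and settling the lines one at a time costs $\Theta(n)$ verifications.

The schedule has a second kind of redundancy, which [9] does not use. No two lines share a pair, but their orders must fit into one transitive ranking. Frangias et al. ask in general terms about collusion and other agent behavior. We ask a specific question about their design:

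> *How good an error-correcting code is the social golfer schedule?*

Their principal's utility is linear in the number of comparisons recovered, so we measure loss by the number of wrongly ordered pairs.

**Key challenges.** There are two obstacles.

(a) The expansion of the plane orders only items that are more than about $\sqrt n$ ranks apart. This leaves $n^{3/2}$ pairs open. To do better we must use the shuffle, although the adversary chooses its lies after seeing it.

(b) Exponentially many rankings can fit the reports, and the principal can inspect only a vanishing fraction of the lines.

### 1.1 Our contributions

1. **The optimal loss.** Theorem 3.8 gives the following table of expected losses, where $c,C>0$ depend only on $\pi$.

| | $C\le v\le c\sqrt n$ | $C\sqrt n\le v\le cn$ | $v\ge Cn$ |
|---|---|---|---|
| $\pi>1/2$ | $o(1)$ | $o(1)$ | $o(1)$ |
| $1/3<\pi\le1/2$ | $\tilde\Theta(n^{5/4}/\sqrt v)$ | $\tilde\Theta(n)$ | $o(1)$ |
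| $1/4<\pi\le1/3$ | $\tilde\Theta(n^{3/2}/v)$ | $\tilde\Theta(n)$ | $o(1)$ |
| $0<\pi\le1/4$ | $\Theta(n^{3/2})$ | $\tilde\Theta(n)$ | $o(1)$ |

2. **Rigidity.** After the shuffle, *every* constant fraction of the lines determines all but $\tilde O(n)$ comparisons, once $O(\sqrt n)$ items are set aside (Theorem 2.4).

3. **Optimal attacks.** The three rates in the first column have geometric causes. At $\pi=1/2$, liars can slide the items of one line through the ranking without changing that line's order. At $\pi=1/3$, they can hide which part of a parabola has been moved. At $\pi=1/4$, they can move all points of the parabola independently.

4. **Other schedules.** For $\pi>1/3$, adding one common line to every assignment gives loss $\tilde O(n)$ with five verifications. As $\pi\to0$, the best exponent attainable by any schedule of comparable size with polylogarithmically many verifications tends to $3/2$ (Proposition 3.9).

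Our results bound verifications, not running time: the decoder uses exhaustive search. We take $\pi$ as given by whatever contract is in force.

### 1.2 Related work

**Verification against a dishonest majority.** Steinhardt, Valiant and Charikar [11], Meister and Valiant [10], and Zeng and Shen [13] combine a few trusted answers with a mostly adversarial crowd. They study selection, binary labeling and PAC learning, respectively. Meister and Valiant have a reliability threshold of $2^{-t}$ for noiseless workers who each see $t$ values. Our threshold $1/4$ is analogous to their case $t=2$. Although our agents see $\sqrt n$ items, the plane guarantees a common agent only for pairs.

**Robust ranking.** Agarwal et al. [1] and Datar et al. [8] estimate Bradley–Terry scores under limited corruption, without verification. Vitercik, Zampetakis and Zhang [12] sort exactly with a number of verifications linear in the number of corrupted comparisons. Augustine et al. [3] tolerate an adversarial majority in interactive computations where workers check other workers. We know of no earlier bounds for the present problem beyond voting and settling each line separately.

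**Finite planes and traces.** Alon [2] used the expansion of finite geometries for sorting in rounds. Lemma 2.1 and the easy half of Theorem 2.4 follow that approach. Caragiannis, Krimpas and Voudouris [5] used planes for peer grading before [9]. Cheong, Goaoc and Nicaud [6] study families of permutations with few restrictions to *every* small set. The adjacent-transposition construction appears there, as does the use of the Bondy [4] and Sauer–Shelah lemmas on permutations. We control restrictions only to lines, which is a list-recovery problem in the language of coding theory.

## 2 Warm-up: A known set of correct lines

We first study what the principal could deduce if she were given the true order on some of the lines. The proofs for this section are in Appendix B.

### 2.1 Model and notation

Let $q$ be a prime power, $n=q^2$, and $T=\mathbb F_q^2$. We identify items with points. There are $n+q$ lines, each containing $q$ points, and any two points lie on exactly one line.

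A *ranking* is a bijection $\mu:T\to[n]$. Because the schedule shuffles the items, we take the true ranking $\mu^*$ to be uniformly random. Two rankings *agree* on a set if they induce the same order on it. Let $K(\mu,\mu')$ be the number of pairs they order differently.

Fix $\pi\in(0,1)$, set $L=\lfloor1/\pi\rfloor$, and let
$$r\ge \frac{2\log n}{\left(\pi-\frac1{L+1}\right)^2}.$$
The protocol has four steps.

1. Each line is assigned to $r$ agents, and each agent receives one line.
2. Each agent is independently good with probability $\pi$. A good agent reports the true order of his line.
3. An adversary who knows $\mu^*$ and the types chooses the other reports.
4. The principal reads the reports, adaptively verifies at most $v$ comparisons, and outputs a ranking $\hat\mu$. She may use private randomness.

Let $\mathrm{Err}_\pi(n,v)$ be the smallest value of $\mathbb E\,K(\hat\mu,\mu^*)$ that she can guarantee against every adversary.

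Throughout, logarithms are natural, $n$ is sufficiently large, and $\Delta=\lceil q\log^2n\rceil$. Hidden constants may depend on $\pi$ and on a fixed $\gamma\in(0,1]$. Tildes hide powers of $\log n$.

**Remark.** The upper bounds also hold if agents receive several lines, provided each line has $r$ distinct agents. The lower bounds are for one line per agent and hold for every $r$. Asking agents about previously verified pairs, as in [9], adds nothing here, since the adversary can answer those correctly.

### 2.2 Points, lines and ranks

The first two lemmas are standard estimates.

**Lemma 2.1.** *A nonempty set $A$ of points is disjoint from at most $q^3/|A|$ lines. For a nonempty set $G$ of lines, at most $4q^3/|G|$ points lie on fewer than $|G|/(2q)$ lines of $G$.*

**Lemma 2.2.** *For an absolute constant $C_0$, a uniform ranking has the following property with probability $1-O(n^{-3})$. Whenever an interval $I\subseteq[n]$ contains the ranks of exactly $i$ points of a line,*
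$$\big|\,i-|I|/q\,\big|\le C_0\sqrt{(i+\log n)\log n}.$$
*In particular, any $\Delta$ consecutive ranks contain at least $\frac12\log^2n$ points of every line.*

The next lemma lets us handle all large sets of lines at once, without a union bound over those sets.

**Lemma 2.3.** *There is a constant $C_1\ge4$, depending only on $\gamma$, such that the following holds for $C_1\le m\le q$. Fix pairwise disjoint sets of ranks $I_1,J_1,\dots,I_h,J_h$ of total size at most $3n/4$, with $|I_i|=m$ and $|J_i|\le m$. Let $t=\sum_i|J_i|$.*

*For a uniform ranking $\mu$, call a line covered if it meets both $\mu^{-1}(I_i)$ and $\mu^{-1}(J_i)$ for some $i$. Then*
$$\Pr[\text{at least }\gamma n/2\text{ lines are uncovered}]\le 2^t(C_1/m)^{\,t-C_1n/m}.$$

### 2.3 Implied comparisons

Given a ranking and a set $G$ of lines, call two points *neighbors* if a line of $G$ contains both. A pair is *implied by $G$* if its points are joined by a sequence of neighbors with increasing ranks. Any ranking that agrees with the given one on every line of $G$ also agrees with it on every implied pair.

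**Theorem 2.4.** *With probability $1-O(n^{-3})$, a uniform ranking satisfies the following for every set $G$ of at least $\gamma n$ lines.*

1. *There is a set $B(G)$ of at most $4q/\gamma$ points such that any two points outside $B(G)$ whose ranks differ by more than $2\Delta$ form an implied pair.*
2. *All but $\tilde O(n)$ of the pairs whose ranks differ by at most $2\Delta$ are implied.*

The shuffle is essential. If the plane is ranked row by row and $G$ consists of all non-horizontal lines, none of the $\Theta(n^{3/2})$ pairs within rows is implied.

## 3 Agents with unknown types

We now return to the principal's problem, in which no report is known to be correct. Set $\gamma=1/\binom{L+1}2$. The proofs for this section are in Appendix C.

### 3.1 Lists and clusters

The *list* of a line consists of the orders reported by more than $r/(L+1)$ of its agents. It has at most $L$ entries. To *resolve* a line, the principal repeatedly verifies a pair on which two remaining entries differ. After at most $L-1$ verifications, at most one entry remains.

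Call a ranking *regular* if it satisfies the conclusions of Lemma 2.2 and Theorem 2.4. Let $\mathcal F$ be the set of regular rankings whose order on every line is in that line's list.

Two rankings are *linked* if they agree on at least $\gamma n$ lines. Choose a maximal set of pairwise unlinked members of $\mathcal F$, and call them *centers*. The *cluster* $\mathcal F_\tau$ of a center $\tau$ consists of the members of $\mathcal F$ linked to $\tau$.

**Lemma 3.1.** *There are at most $L$ centers, and $\mu^*$ belongs to a cluster with probability $1-O(n^{-3})$. For each $\mu\in\mathcal F_\tau$ there is a set $B_\mu$ of at most $4q/\gamma$ points such that:*

1. *$|\mu(x)-\tau(x)|\le3\Delta$ for all $x\notin B_\mu$;*
2. *$\mu$ and $\tau$ disagree on only $\tilde O(n)$ pairs of points outside $B_\mu$.*

### 3.2 Disputed items

A line whose points have roughly known ranks serves as a ruler.

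**Lemma 3.2.** *Let $\tau$ be regular, let $\ell$ be a line, and let $\mu,\mu'$ agree on $\ell\cup\{x\}$. Let $w\ge0$ be an integer. Suppose that $\mu(y)$ and $\mu'(y)$ are both within $w$ of $\tau(y)$ for all $y\in\ell$, with fewer than $\frac12\log^2n$ exceptions. Then $|\mu(x)-\mu'(x)|\le2w+\Delta$.*

Fix a center $\tau$. Call $x$ *disputed* if $|\mu(x)-\tau(x)|>10\Delta$ for some $\mu\in\mathcal F_\tau$, and let $D$ be the set of disputed points. A cluster may be exponentially large, but its members together dispute few points.

**Lemma 3.3.** *We have $|D|=O(q)$. For all $\mu,\mu'\in\mathcal F_\tau$,*
$$K(\mu,\mu')\le\tilde O(n)+\sum_{x\in D}|\mu(x)-\mu'(x)|.\tag{1}$$

Since $|D|=O(q)$, one of the $q+1$ lines through any $x\in D$ contains only $O(1)$ disputed points. To *locate* $x$, the principal resolves such a line.

A *survivor* is a member of $\mathcal F_\tau$ consistent with the verifications made so far for $\tau$. An *anchor* is a point that is undisputed or has been located. The definition of $D$ and Lemma 3.2 with $w=10\Delta$ give
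$$|\mu(x)-\mu'(x)|\le21\Delta\quad\text{for all survivors }\mu,\mu'\text{ and all anchors }x.\tag{2}$$

### 3.3 Decoding algorithm

With a small budget, the principal locates only a sample of $D$. For a sample size $1\le u\le q$, put
$$j=\left\lceil\frac{6|D|\log n}u\right\rceil,\qquad \rho=21\Delta+2C_0q\sqrt{(j+\log n)\log n}=\tilde O\big(q\sqrt{q/u}\big).$$
For each $x\in D$, take the ranks that the survivors give to $x$ and cut this set at every gap longer than $\rho$. Call the pieces *zones*. The *pattern* of a survivor records its zone for each $x\in D$.

**Algorithm 1 (GolfDecode).**

1. Compute the lists and the centers.
2. For each center $\tau$, use one of the following modes, doing nothing if $D=\emptyset$.
   - **None.** Make no verifications.
   - **Full.** Locate every point of $D$.
   - **Sample**, for $L\in\{2,3\}$. Locate $u$ independent uniform points of $D$, and then compute zones and patterns. If $L=2$ and two different patterns occur, locate a point where they differ. If $L=3$, locate $u$ more independent uniform points of $D$.

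   Take any survivor as the *candidate* for $\tau$, or take $\tau$ if there is none.
3. While two distinct candidates remain, verify a uniformly random pair on which they disagree and discard the one that is wrong. Output the last candidate, or an arbitrary ranking if there were no centers.

**Lemma 3.4.** *Fix the reports and suppose $\mu^*\in\mathcal F_\tau$. The expected loss of the candidate for $\tau$ is $O(nq)$ in mode None and $\tilde O(n)$ in mode Full. In mode Sample, it is $\tilde O(n\sqrt{q/u})$ if $L=2$ and $\tilde O(nq/u)$ if $L=3$.*

**Lemma 3.5.** *Step 3 uses at most $L-1$ verifications. Its expected loss is at most $2^{L-1}$ times the loss of the best candidate.*

### 3.4 The adversary's strategies

The adversary can conceal any choice that leaves few possible orders on each line.

**Lemma 3.6.** *Let $(Z,\theta)$ be random variables that determine a uniformly distributed ranking $\mu_{Z,\theta}$. Suppose that, for each $Z$, varying $\theta$ produces at most $1/\pi$ orders on each agent's items. Then there is an adversary for which $\mu^*=\mu_{Z,\theta}$ and the reports are independent of $\theta$ given $Z$.*

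**Lemma 3.7.** *For a sufficiently small constant $c>0$:*

1. *If $\pi\le1/4$ and $v\le cq$, then $\mathrm{Err}_\pi(n,v)=\Omega(nq)$.*
2. *If $\pi\le1/3$ and $1\le v\le cq$, then $\mathrm{Err}_\pi(n,v)=\Omega(nq/v)$.*
3. *If $\pi\le1/2$ and $1\le v\le cq$, then $\mathrm{Err}_\pi(n,v)=\Omega(n\sqrt{q/v})$.*
4. *If $\pi\le1/2$ and $v\le cn$, then $\mathrm{Err}_\pi(n,v)=\Omega(n)$.*

### 3.5 The principal's loss

The decoder and the attacks match.

**Theorem 3.8.** *Fix $\pi\in(0,1)$. There are constants $c,C>0$ such that the following hold.*

1. *If $C\le v\le c\sqrt n$, then*
$$\mathrm{Err}_\pi(n,v)=\begin{cases}\tilde\Theta(n^{5/4}/\sqrt v)&\text{if }1/3<\pi\le1/2,\\ \tilde\Theta(n^{3/2}/v)&\text{if }1/4<\pi\le1/3,\\ \Theta(n^{3/2})&\text{if }\pi\le1/4.\end{cases}$$
2. *If $\pi\le1/2$ and $C\sqrt n\le v\le cn$, then $\mathrm{Err}_\pi(n,v)=\tilde\Theta(n)$.*
3. *If $v\ge(L-1)(n+q)$, the principal recovers $\mu^*$ with probability $1-O(n^{-3})$. This includes $v=0$ when $\pi>1/2$.*

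Since $\sum_x|\hat\mu(x)-\mu^*(x)|\le2K(\hat\mu,\mu^*)$ [7], part 2 gives polylogarithmic average displacement, even if 99% of the agents are bad.

Finally, we ask which attacks a different schedule could prevent.

**Proposition 3.9.**

1. *Let $1/3<\pi\le1/2$ and fix a line $\ell_0$. If the agents of each line $\ell$ sort $\ell\cup\ell_0$ instead, five verifications suffice for expected loss $\tilde O(n)$.*
2. *Let $\pi\le2^{-t}$ for a fixed integer $t\ge2$. Consider any schedule, known to the adversary, in which $\tilde O(n)$ agents each sort $O(\sqrt n)$ items chosen in advance. With polylogarithmically many verifications, the worst-case expected loss is $\tilde\Omega(n^{3/2-1/(2t)})$.*

## 4 Conclusions and future directions

The social golfer schedule was chosen to cover every pair economically, but it also corrects errors. Against any fixed proportion of liars, a constant number of verifications recovers all but an $O(n^{-1/2})$ fraction of the comparisons. The value of further verifications changes at $\pi=1/2$, $1/3$ and $1/4$.

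Three questions remain. Can these rates be attained in polynomial time? Can the logarithmic factors be removed? For $\pi\le1/4$, does some schedule attain the exponents in Proposition 3.9?

## A Summary of notation

| Notation | Meaning |
|---|---|
| $n=q^2$ | number of items |
| $\pi$ | probability that an agent is good |
| $L=\lfloor1/\pi\rfloor$ | bound on the list size |
| $r$, $v$ | agents per line, verification budget |
| $K$ | number of pairs ordered differently |
| $\Delta$ | $\lceil q\log^2n\rceil$ |
| $\mathcal F_\tau$, $D$ | cluster of $\tau$, its disputed points |
| $B_\mu$ | exceptional points of $\mu\in\mathcal F_\tau$ |
| $u$, $\rho$ | sample size, gap that separates zones |

## B Omitted proofs from Section 2

**Proof of Lemma 2.1.** Each point lies on $q+1$ lines and each pair lies on one. Hence
$$\sum_\ell\big(|A\cap\ell|-|A|/q\big)^2=q|A|-|A|^2/q\le q|A|.$$
Each line disjoint from $A$ contributes $|A|^2/q^2$, which proves the first claim.

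Let $d(x)$ count the lines of $G$ through $x$. Then $\sum_xd(x)=q|G|$ and $\sum_xd(x)^2\le q|G|+|G|^2$. So $\sum_x(d(x)-|G|/q)^2\le q|G|$. Each point with $d(x)<|G|/(2q)$ contributes more than $|G|^2/(4q^2)$. ∎

**Proof of Lemma 2.2.** For a fixed line and interval, $i$ is hypergeometric with mean $z=|I|/q$. Bernstein's inequality holds for sampling without replacement. A union bound over the $O(n^3)$ choices gives $|i-z|=O(\sqrt{z\log n}+\log n)$ for all of them, with the stated probability. This implies $z\le2i+O(\log n)$, and substituting back proves the inequality. The last claim follows because $\Delta/q\ge\log^2n$. ∎

**Proof of Lemma 2.3.** First reveal all the sets $A_i=\mu^{-1}(I_i)$. Then reveal the $t$ points with ranks in $\bigcup_iJ_i$, one per step. A point with rank in $J_i$ covers the lines joining it to $A_i$. Let $U$ be the current set of uncovered lines. Call a point *thin* if it lies on fewer than $\gamma q/4$ lines of $U$. Thin points stay thin.

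A step for $J_i$ is *excused* if more than half of $A_i$ is thin when it begins. Any other step is *productive* if it covers at least $\gamma^2m/64$ new lines, and *unlucky* if it does not.

Consider a step that is not excused, and choose $m'=\lceil\gamma m/4\rceil$ points of $A_i$ that are not thin. Two points share only one line, and $m\le q$. So the number of lines of $U$ meeting $A_i$ is at least
$$m'\frac{\gamma q}4-\binom{m'}2\ge m'\frac{\gamma q}8\ge\frac{\gamma^2mq}{32}.$$
By Lemma 2.1, all but $O(n/m)$ points lie on at least $\gamma^2m/64$ of these lines. The new point is uniform among at least $n/4$ unrevealed points. Thus, whatever the history, a step is unlucky with probability at most $C_1/m$, if $C_1$ is large enough.

Suppose $|U|\ge\gamma n/2$ at the end. By Lemma 2.1, at most $8q/\gamma$ points are then thin. The $A_i$ are disjoint and $|J_i|\le m$, so at most $16q/\gamma=O(n/m)$ steps were excused. Only $O(n/m)$ steps were productive, because there are $n+q$ lines. Hence at least $t-C_1n/m$ steps were unlucky. A union bound over the set of unlucky steps finishes the proof. ∎

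**Proof of Theorem 2.4.**

*Part 1.* Assume the conclusion of Lemma 2.2. Let $B(G)$ be the set of points on fewer than $\gamma q/2$ lines of $G$. Lemma 2.1 gives $|B(G)|\le4q/\gamma$.

Take $x,y\notin B(G)$ with $\mu(y)-\mu(x)>2\Delta$. Let $A$ be the neighbors of $x$ among the $\Delta$ ranks just above $\mu(x)$. Let $A'$ be the neighbors of $y$ among the $\Delta$ ranks just below $\mu(y)$. Both sets have at least $\frac\gamma4q\log^2n$ points.

By Lemma 2.1, only $O(n/\log^2n)$ lines miss $A$ or miss $A'$. So some line of $G$ meets both, which gives an increasing sequence of neighbors from $x$ to $y$.

*Part 2.* Fix a power of two $k$ with $\log^2n\le k\le q$, and put $a=\lfloor k/\log^2k\rfloor\ge\log n$. Divide the ranking into *windows* $W_1,W_2,\dots$ of $k$ consecutive points, with fewer than $k$ points left over.

Call a point *poor* if it has fewer than $a$ neighbors in some window adjacent to its own. Call an index $i$ *broken* if there are $a$-element subsets of $W_i$ and $W_{i+1}$ that no line of $G$ joins. We bound the number of each, simultaneously for all $G$.

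*Poor points.* Let $t=\lceil n\log k/k\rceil$. Choose a direction, up or down, and $t$ ranks in windows of one parity. Apply Lemma 2.3 with $m=k$. The sets $J_i$ are the chosen ranks grouped by window, and $I_i$ consists of the ranks of the adjacent window in the chosen direction. These sets use at most $n/2+k+t\le3n/4$ ranks.

The probability that some choice leaves at least $\gamma n/2$ lines uncovered is at most
$$2\left(\frac{ek}{\log k}\right)^t2^t\left(\frac{C_1}k\right)^tk^{C_1n/k}\le2\left(\frac{2C_1e^{C_1+1}}{\log k}\right)^t\le2^{-q}.$$
Exclude this event. If some $G$ had $4t$ poor points, then $t$ of them would share a parity and a direction in which they are poor. They would cover more than $\gamma n/2$ lines of $G$. But being poor, they cover fewer than $at\le2n/\log k$ lines of $G$, a contradiction. So there are $\tilde O(n/k)$ poor points.

*Broken indices.* Now let $h=\lceil2C_1n/a^2\rceil$ and $t=ha$. Choose $h$ indices $i$ of one parity, and choose $a$ ranks from each of $W_i$ and $W_{i+1}$. Each such choice uses $2t=o(n)$ ranks. Since $a\ge\log n$, the number of choices is at most
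$$\left(n\binom ka^2\right)^h\le\big(e(ek/a)^2\big)^t=\big(O(\log^4k)\big)^t.$$
By Lemma 2.3 with $m=a$, each choice leaves at least $\gamma n/2$ lines uncovered with probability at most $(2\sqrt{C_1/a})^t$. The total probability is at most $2^{-t}\le2^{-q}$.

Exclude this event too. If some $G$ had $2h$ broken indices, then $h$ of one parity would give a choice that leaves all of $G$ uncovered. So there are $\tilde O(n/k^2)$ broken indices.

*Counting pairs.* Let $x\in W_i$ and $y\in W_{i'}$ with $i'\ge i+3$. Suppose that neither point is poor and that no index strictly between $i$ and $i'$ is broken.

By increasing sequences of neighbors, $x$ reaches at least $a$ points of $W_{i+1}$. It therefore misses fewer than $a$ points of $W_{i+2}$. Since $k\ge2a$, the same holds inductively for each window up to $W_{i'-1}$. As $y$ has at least $a$ neighbors in that window, the pair $\{x,y\}$ is implied.

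So a pair at rank distance in $[3k,d]$ that is not implied must contain a poor or leftover point, or straddle the boundary at a broken index. The number of such pairs is
$$\tilde O\big(nd/k+nd^2/k^2\big).$$
Take $d=6k$ for each $k$ except the largest, and $d=2\Delta$ for the largest. Each of the $O(\log n)$ scales contributes $\tilde O(n)$ pairs. Only $O(n\log^2n)$ pairs are too close to be counted at any scale. ∎

## C Omitted proofs from Section 3

**Proof of Lemma 3.1.** Among any $L+1$ members of $\mathcal F$, some two agree on each line. So one pair agrees on at least $(n+q)/\binom{L+1}2\ge\gamma n$ lines. Hence there are at most $L$ centers. By maximality, the clusters cover $\mathcal F$.

By Hoeffding's inequality, a given line has at most $r/(L+1)$ good agents with probability at most $n^{-4}$. A union bound over lines, together with Lemma 2.2 and Theorem 2.4, gives $\mu^*\in\mathcal F$ with probability $1-O(n^{-3})$.

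For $\mu\in\mathcal F_\tau$, apply Theorem 2.4 to $\mu$ and the set $G$ of lines on which it agrees with $\tau$. Put $B_\mu=B(G)$. Claim 2 is immediate. If $x\notin B_\mu$, at most $2\Delta+|B_\mu|\le3\Delta$ points pass $x$ in each direction when $\mu$ is replaced by $\tau$. This gives claim 1. ∎

**Proof of Lemma 3.2.** Suppose $\mu'(x)>\mu(x)+2w+\Delta$. Since $\tau$ is regular, some non-exceptional $y\in\ell$ satisfies
$$\mu(x)+w<\tau(y)\le\mu(x)+w+\Delta.$$
Then $\mu(y)>\mu(x)$ and $\mu'(y)<\mu'(x)$, which contradicts agreement. The other direction is symmetric. ∎

**Proof of Lemma 3.3.** Let $b=4/\gamma$. For each $x\in D$, choose $\mu_x\in\mathcal F_\tau$ with $|\mu_x(x)-\tau(x)|>10\Delta$. Since $|B_{\mu_x}|\le bq$, at least $q/2$ lines through $x$ contain at most $2b+1$ points of $B_{\mu_x}$. On each such line, let $x$ *charge* the list entry induced by $\mu_x$.

Suppose $x$ and $y$ charge the same entry of a line $\ell$. Lemma 3.2 applies to $\mu_x$ and $\mu_y$ with $w=3\Delta$ and at most $4b+2$ exceptions. It gives $|\mu_x(y)-\mu_y(y)|\le7\Delta$. Hence $|\mu_x(y)-\tau(y)|>3\Delta$, so $y\in B_{\mu_x}\cap\ell$.

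Each entry is therefore charged at most $2b+1$ times, and
$$|D|\,q/2\le(2b+1)L(n+q).$$
This proves $|D|=O(q)$.

For (1), let $B=B_\mu\cup B_{\mu'}$. Pairs outside $B$ contribute $\tilde O(n)$ by Lemma 3.1, and pairs inside $B$ contribute $O(n)$.

Every $y\notin B$ has $|\mu(y)-\mu'(y)|\le6\Delta$. So a point $x\in B$ changes order with at most $|\mu(x)-\mu'(x)|+12\Delta$ points outside $B$. This is at most $32\Delta$ when $x\notin D$. Summing over $x\in B$ proves (1), since $q\Delta=\tilde O(n)$. ∎

**Proof of Lemma 3.4.** The true ranking always survives, so it suffices to bound the distance between any two final survivors. Modes None and Full follow from (1), (2) and $|D|=O(q)$. Consider mode Sample, with $D\ne\emptyset$.

*The order of a line determines approximate ranks.* The list entries contain $O(n^{3/2})$ runs of $j$ consecutive points. The first sample misses a fixed run contained in $D$ with probability at most $e^{-ju/|D|}\le n^{-6}$. We may therefore assume that every such run contains an anchor.

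Let survivors $\mu,\mu'$ agree on $\ell$, and let $x\in\ell$. Let $y$ be the last anchor at or before $x$ in their common order on $\ell$. If there is none, let $y$ be a dummy point of rank $0$.

The intervals $(\mu(y),\mu(x)]$ and $(\mu'(y),\mu'(x)]$ contain the same number $i\le j$ of points of $\ell$ in their respective rankings. Both rankings are regular, so both lengths are within $C_0q\sqrt{(j+\log n)\log n}$ of $iq$. Combining this with (2) at $y$ gives
$$|\mu(x)-\mu'(x)|\le\rho.\tag{3}$$

*There are few patterns.* Apply (3) to a line through $x\in D$. The ranks that survivors give to $x$ form a union of at most $L$ sets of diameter at most $\rho$. So $x$ has at most $L$ zones, each of diameter at most $2L\rho$.

Also by (3), a survivor's order on a line determines the zones of all disputed points on that line. Any two points lie on a line. Therefore *the patterns have at most $L$ restrictions to any two points*.

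Finally, $21\Delta\le\rho$, so locating a point leaves all survivors in one zone at that point.

*Case $L=2$.* Any three distinct patterns can be told apart using two points: one that splits them, and one that separates any remaining pair. So there are at most two patterns, and only one remains at the end. By (1), the loss is at most
$$\tilde O(n)+4\rho|D|=\tilde O\big(n\sqrt{q/u}\big).$$

*Case $L=3$.* View each pattern as a subset of the at most $3|D|$ pairs (point, zone). No two elements of this ground set are shattered. The Sauer–Shelah lemma says that such a family on $N$ elements has at most $N+1$ members. So there are $O(q)$ patterns.

Two patterns that differ at $j$ or more points agree on the second sample with probability at most $n^{-6}$. We may therefore assume that any two final survivors have different zones at fewer than $j$ points. By (1), the loss is at most
$$\tilde O(n)+6\rho|D|+jn=\tilde O(nq/u).$$

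The excluded events have total probability $O(n^{-3})$ and add $o(1)$ to the expected loss. ∎

**Proof of Lemma 3.5.** Suppose two candidates share $d_0$ errors and make $d_1$ and $d_2$ errors on the pairs where they disagree. The first is kept with probability $d_2/(d_1+d_2)$. The expected loss of the one kept is
$$d_0+\frac{2d_1d_2}{d_1+d_2}\le2\min(d_0+d_1,\,d_0+d_2).$$
So each round at most doubles, in expectation, the loss of the best remaining candidate. There are at most $L-1$ rounds. ∎

**Proof of Lemma 3.6.** The adversary samples $(Z,\theta)$ conditionally on $\mu_{Z,\theta}=\mu^*$, independently of the types. Suppose that $h\le1/\pi$ orders are possible for an agent given $Z$.

If the agent is bad, he reports the true order with probability $(1/h-\pi)/(1-\pi)$ and each other possible order with probability $1/(h(1-\pi))$. These choices are independent across agents. Averaging over types, the reports are independent and uniform on their possible orders, whatever $\theta$ is. ∎

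**Proof of Lemma 3.7.** The first three attacks share a framework. The variable $Z$ consists of disjoint groups $X_1,\dots,X_k\subseteq T$ and two score vectors $U^0,U^1\in[0,1]^T$ that coincide outside the groups. The vector $\theta\in\{0,1\}^k$ is independent of $Z$. The ranking $\mu_{Z,\theta}$ sorts by score, using $U^{\theta_i}$ on $X_i$. In each attack, the scores used are independent and uniform for every fixed $\theta$, so the ranking is uniform.

We give the principal $Z$. We answer each verification by revealing $\theta_i$ for the groups containing its two points. This only helps her, and it *opens* at most $2v$ groups.

Let $w_i$ count the pairs $(x,y)$ such that $x\in X_i$, the point $y$ is in no group, and its score lies between $U^0_x$ and $U^1_x$. Changing $\theta_i$ reverses all these pairs, and no other bit affects them. Suppose that $\Pr[w_i\ge w]\ge p$ for every $i$, and that Lemma 3.6 applies. We use two distributions for $\theta$.

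If $\theta$ is uniform on $\{0,1\}^k$, the bits of unopened groups remain fair. Hence
$$\mathbb E\,K(\hat\mu,\mu^*)\ge\frac w2(pk-2v).\tag{4}$$

Suppose instead that $\theta$ is a uniformly random unit vector. Fix $Z$, the reports and the principal's coins. Her run with all revealed bits equal to zero opens at most $2v$ groups and outputs a fixed ranking. This is her actual run whenever the nonzero bit lies elsewhere.

The rankings corresponding to two indices with $w_i\ge w$ are at distance at least $2w$. So her output is at distance less than $w$ from at most one of them. Hence
$$\mathbb E\,K(\hat\mu,\mu^*)\ge\frac wk(pk-2v-1).\tag{5}$$

*Parts 1 and 2: a parabola.* The set $\{(z,z^2):z\in\mathbb F_q\}$ has $q$ points and meets each line at most twice. Choose groups of size $g$ within it, and give each of their points two independent uniform scores. Give every other point one independent uniform score.

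Let $n'\ge n-q$ be the number of points in no group. Then $0\le w_i\le gn'$ and $\mathbb Ew_i=gn'/3$. We may therefore take $w=gn'/6$ and $p=1/6$.

For part 1, take $k=q$, $g=1$ and uniform $\theta$. Each line has at most four possible orders, and (4) gives $\Omega(nq)$.

For part 2, take $k=36v$, $g=\lfloor q/k\rfloor$ and a random unit vector $\theta$. Each line meets at most two groups, so it has at most three possible orders. Now (5) gives $\Omega(nq/v)$.

*Part 3: a line.* Fix a line $\ell_0$ and an integer $k\le q$. Draw $U^0$ with independent uniform entries. Split $[0,1]$ into $k$ equal intervals, and let $X_i$ be the points of $\ell_0$ with scores in the $i$th interval.

To define $U^1$ on $X_i$, draw $|X_i|$ fresh uniform scores from that interval and assign them in the same order as $U^0$. Given the groups and their internal orders, the two score vectors on each group are independent and identically distributed. So every $\theta$ gives independent uniform scores.

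Take $\theta$ uniform. The order on $\ell_0$ does not depend on $\theta$. Every other line meets $\ell_0$ at most once and has at most two possible orders.

Fix $i$. Let $S(z)$ be the number of $U^0$-scores on $X_i$ below $z$, minus the corresponding number for $U^1$. The two sets of scores are matched in order, so
$$w_i=\sum_{y\notin\ell_0}|S(U^0_y)|.$$
Outside the $i$th interval, $S$ vanishes. At relative position $\alpha$ inside it, $S(z)$ is distributed as a sum of $q$ independent symmetric variables with values in $\{0,\pm1\}$. Its variance is $\sigma^2=2\alpha(1-\alpha)q/k$, and its fourth moment is at most $\sigma^2+3\sigma^4$. For $\alpha\in[1/4,3/4]$, Hölder's inequality gives
$$\mathbb E|S(z)|\ge\frac{\sigma^3}{\sqrt{\sigma^2+3\sigma^4}}=\Omega\big(\sqrt{q/k}\big).$$

Let $Y\sim\mathrm{Bin}(n-q,1/k)$ count the points off $\ell_0$ with scores in the interval. Their scores are independent of $S$. The last display and Cauchy–Schwarz give
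$$\mathbb Ew_i=\Omega\Big(\frac nk\sqrt{\frac qk}\Big),\qquad \mathbb Ew_i^2\le\frac qk\,\mathbb EY^2=O\Big(\frac{n^2q}{k^3}\Big).$$
By the Paley–Zygmund inequality, we may take $w=\Omega(\frac nk\sqrt{q/k})$ and an absolute constant $p>0$. Choose $k=\lceil4v/p\rceil$, which is at most $q$ when $c$ is small. Then (4) gives $\Omega(n\sqrt{q/v})$.

*Part 4: adjacent pairs.* Consider the $\lfloor n/2\rfloor$ pairs with true ranks $\{2i-1,2i\}$. On each line that contains such a pair, select the first one. Two given pairs lie on one line with probability $\binom{q-2}2/\binom{n-2}2\le1/n$. So each pair is selected with probability at least $1/2$.

Let $\theta$ record the internal orders of the selected pairs, and let $Z$ record everything else about the ranking. Given $Z$, the bits of $\theta$ are independent and fair. Each line has at most two possible orders, and a verification reveals at most one bit. The expected loss is at least $\frac12\big(\frac12\lfloor n/2\rfloor-v\big)$. ∎

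**Proof of Theorem 3.8.** Lemma 3.7 gives the lower bounds. For the upper bounds, the event that $\mu^*$ belongs to no cluster adds $O(1/n)$ to the expected loss. On its complement we apply Lemmas 3.4 and 3.5.

- If $L\ge4$, mode None uses at most $L-1$ verifications and has loss $O(n^{3/2})$.
- If $L\in\{2,3\}$, mode Sample uses at most $(2uL+1)(L-1)$ verifications. Taking $u=\Theta(v)$ gives the other two bounds in part 1.
- Mode Full uses $O(q)$ verifications and gives part 2.

For part 3, resolve every line. With probability $1-O(n^{-3})$, each remaining entry is the true one, and together they order every pair. ∎

**Proof of Proposition 3.9.**

*Part 1.* Form lists for the sets $\ell\cup\ell_0$ and use them to define $\mathcal F$. Its members induce at most two orders on each line, so Lemmas 3.1–3.3 still hold.

For each center, choose a line $\ell_1$ with $O(1)$ disputed points and resolve $\ell_1\cup\ell_0$ with one verification. By Lemma 3.2, any two survivors now differ by at most $21\Delta$ at every point of $\ell_0$.

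Apply Lemma 3.2 again, with $\ell_0$ as the ruler and one survivor as the regular reference ranking. Two survivors that agree on $\ell\cup\ell_0$ differ by at most $43\Delta$ at every point of $\ell$. This replaces (3), with $\rho=43\Delta$.

As in the case $L=2$ of Lemma 3.4, one more verification leaves a single pattern, and the candidate from a cluster containing $\mu^*$ has loss $\tilde O(n)$. There are at most two centers, and Step 3 uses one verification, for a total of five.

*Part 2.* Let $s=\tilde O(n)$ and $m=O(q)$ be upper bounds on the number of agents and the items per agent, chosen with $s\ge n$ and $m\ge q$. Keep each item independently with probability
$$\beta=\left(\frac n{2sm^{t+1}}\right)^{1/t}.$$
The expected number of kept $(t+1)$-sets that lie within an agent's assignment is at most $s(\beta m)^{t+1}=\beta n/2$. Delete one item from each. For some outcome, at least
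$$k=\lfloor\beta n/2\rfloor=\tilde\Omega(q^{1-1/t})$$
items remain, and no agent sees more than $t$ of them. Note that $k\le q$.

Use $k$ of these items as the singleton groups in part 1 of Lemma 3.7. Each agent has at most $2^t\le1/\pi$ possible orders. Since $v=o(k)$, inequality (4) gives expected loss $\Omega(nk)=\tilde\Omega(n^{3/2-1/(2t)})$. ∎
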